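\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CAL}{\widehat C^{\mathrm{ALCP}}_{1-\alpha}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\size}{size}

\title{\bf One Conformity Score That Matches the Best Weighted Average at Every Coverage Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction turns a conformity score into prediction sets with guaranteed coverage, and a weighted average of $d$ scores can give smaller sets than any one of them. The guarantee of Luo and Zhou for learned weights concerns one coverage level and $K$ labels. It compares with the best weights at a level raised by order $\sqrt{d\log n/n}$, and it adds $K$ times that amount to the size. We construct a single randomized score for which the additive term disappears. Its conformal sets are nested and valid in finite samples. With probability $1-\delta$, at all levels $1-\alpha$ at once, their expected size is at most that of the best weighted average at a level raised by order $\sqrt{\alpha(d\log(e/\alpha)+\log(n/\delta))/n}+(d\log n+\log(1/\delta))/n$. Nothing is assumed about the label space, the scores or the distribution, so regression is included. For $\alpha\le1/8$, $\delta\le1/n$ and $n\alpha\ge d\log^2d$, we prove that this shift is optimal up to a constant, even among methods built for one level. We also show that no method that selects a weight vector from the training sample can have such a guarantee.
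\end{abstract}

\section{Introduction}

Conformal prediction \cite{vovk} produces a set that contains the label of a new observation with probability at least $1-\alpha$, provided the data are exchangeable. This holds for any conformity score. The size of the set, however, depends strongly on the score, and many scores are in use \cite{sadinle,romano}.

It is therefore natural to learn a score from several candidates. Yang and Kuchibhotla \cite{yang} select one of them. Luo and Zhou \cite{luo} take a weighted average of $d$ candidates and choose the weights that give the smallest sets on $n$ held-out observations. Let $L^*(\beta)$ be the smallest expected size of a thresholded weighted average with miscoverage at most $\beta$. For $K$ labels, Theorem~1 and Lemma~1 of \cite{luo} state that their validity-first method (VFCP) has coverage $1-\alpha$ and, with probability $1-\delta$,
\begin{equation}\label{eq:old}
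\text{expected size}\le L^*\big(\alpha-O(\eta)\big)+O(K\eta),
\qquad \eta=\sqrt{\frac{d\log n+\log(1/\delta)}{n}}.
\end{equation}
Their other three methods have size errors of the same form and only approximate coverage. The last term of \eqref{eq:old} is small only when $n\gg K^2d$, and the extension to regression is left open in \cite{luo}. In addition, the weights change with $\alpha$, so the sets at different levels need not be nested.

We introduce All-Level Conformal Prediction (ALCP). It has coverage $1-\alpha$ and, with probability $1-\delta$, it satisfies
\[
\text{expected size}\le L^*\big(\alpha-C\Delta(\alpha)\big)\qquad\text{for all }\alpha\in(0,1),
\]
where $C$ is an absolute constant and
\begin{equation}\label{eq:Delta}
\Delta(\alpha)=\sqrt{\frac{\alpha\big(d\log(e/\alpha)+\log(n/\delta)\big)}{n}}+\frac{d\log n+\log(1/\delta)}{n}.
\end{equation}
This improves on \eqref{eq:old} in three ways.
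\begin{enumerate}
\item \textbf{No Additive Size Error:} The number of labels does not enter the bound. The label space is arbitrary, and the sizes of the candidate sets need no bound and no moment condition. In particular, the result covers regression.
\item \textbf{One Score for All Levels:} The score does not depend on $\alpha$, so the sets are nested. The oracle may still use different weights at every level.
\item \textbf{The Optimal Level Shift:} The factor $d\log n$ in $\eta$ becomes $\alpha(d\log(e/\alpha)+\log n)$. A lower bound matches the resulting dependence on $\alpha$, $d$, $n$ and $\delta$, including the factor $\log(e/\alpha)$, in the range given in Section~\ref{sec:summary}.
\end{enumerate}

Our method is related to omniprediction \cite{omni,lossoi}, in which one forecast serves many decision problems. We forecast the distribution of the label and keep the labels of high forecast density. By the Neyman--Pearson lemma, these sets are optimal under the forecast. To transfer this to the true distribution, the forecast only has to be accurate about certain coverage probabilities. Expected sizes, whose estimation causes the factor $K$ in \eqref{eq:old}, are never estimated. The contribution is statistical, and the procedure is not computationally efficient.

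Section~\ref{sec:method} describes the method and Section~\ref{sec:theory} states the results. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendix.

\section{Methodology}\label{sec:method}

\subsection{Conformal Prediction with Weighted Scores}

Features lie in a measurable space $\mathcal X$. Labels lie in a space $\mathcal Y$ with a $\sigma$-finite measure $|\cdot|$, such as counting measure in classification or Lebesgue measure in regression. We are given a fixed measurable vector of scores $s:\mathcal X\times\mathcal Y\to\mathbb R^d$. A \emph{rule} is a set
\[
h_{\bw,q}=\{(x,y):\langle\bw,s(x,y)\rangle\ge q\},\qquad \bw\in\mathbb R^d,\ q\in\mathbb R.
\]
A set $A\subseteq\mathcal X\times\mathcal Y$ predicts $A(x)=\{y:(x,y)\in A\}$ at $x$.

We observe $n=4m$ labeled pairs $(X_i,Y_i)$, with $m\ge2$; for other $n$, discard at most three. The pairs are divided into blocks $\I_1,\dots,\I_4$ of size $m$, with empirical distributions $\widehat P_1,\dots,\widehat P_4$. Every choice below is resolved by a fixed ordering of the options, and $0\cdot\infty=0$.

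\subsection{Inner Approximation of the Rules}\label{sec:inner}

Two rules that agree on a sample can have very different sizes. We therefore approximate each rule by a \emph{subset} of it, which cannot be larger.

Let $D=d+1$ and $\zeta(x,y)=(s(x,y),1)\in\mathbb R^D$. A \emph{code} is a list $\iota=(\iota_k^\sigma)_{k\in[D],\sigma=\pm1}$ with entries in $\I_1\cup\{*\}$. It defines vectors $\gamma_k^\sigma$ and maps $\Pi_k:\mathbb R^D\to\mathbb R^D$. Let $\Pi_0$ be the identity, and for $k=1,\dots,D$ do the following.
\begin{enumerate}
\item If $\iota_k^\sigma=i\in\I_1$ and $z=\Pi_{k-1}(\zeta(X_i,Y_i))$ has $\sigma z_k>0$, put $\gamma_k^\sigma=z/|z_k|$. Otherwise put $\gamma_k^\sigma=0$.
\item Let $\Pi_k$ be $\Pi_{k-1}$ followed by the map $z\mapsto z-\sum_{\sigma=\pm1}(\sigma z_k)_+\gamma_k^\sigma$.
\end{enumerate}
Let $g_\iota$ be the set of $(x,y)$ for which $\zeta(x,y)$ is a nonnegative combination of the $\gamma_k^\sigma$. Let $\G$ consist of those $g_\iota$ that agree with some rule on the points of $\I_1$.

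We also need coarser families. Let $\mathcal K=\{1,2,4,\dots,k_*\}$, where $k_*$ is the smallest power of two with $k_*\ge\log_2m$. Put $\G_{k_*}=\G$. For the other $k\in\mathcal K$, let $\G_k$ be a maximal subfamily of $\G$ whose distinct members satisfy $\widehat P_1(g\triangle g')>2^{-k}$.

The \emph{pattern} of $(x,y)$ is $\omega(x,y)=(\mathbf 1\{(x,y)\in g\})_{g\in\G}$, an element of the finite set $\Omega=\{0,1\}^{\G}$. We identify $g$ with $\{\omega:\omega_g=1\}$, and a distribution of $(X,Y)$ with that of its pattern. Define
\[
\mu_x(\omega)=|\{y:\omega(x,y)=\omega\}|,\qquad
\mathcal T_k=\Big\{A\setminus B:\ A,B\in\{\Omega\}\cup\bigcup_{k'\in\mathcal K,\,k'\le k}\G_{k'}\Big\}.
\]

\subsection{The Prices and the Forecasts}\label{sec:forecast}

A \emph{forecast} at $x$ is a probability vector $\rho$ on $\Omega$. Its density is $v_{x,\rho}(\omega)=\rho(\omega)/\mu_x(\omega)$, taken to be $\infty$ whenever $\mu_x(\omega)=0$ and $0$ whenever $\mu_x(\omega)=\infty$. We keep the patterns whose density exceeds a \emph{price} $t$, using the soft thresholds
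\[
r_t(v)=\min\{1,\,m(v/t-1)_+\}\quad(0<t<\infty),\qquad r_\infty(v)=\mathbf 1\{v=\infty\}.
\]
The scale of the useful prices is unknown, and we locate it roughly on $\I_2$. Put
\[
\tau(g)=\max_{i\in\I_2}|g(X_i)|,\qquad
\tau_j=\min\{\tau(g):g\in\G,\ \widehat P_2(g^c)\le j/m\},\quad j=0,\dots,m,
\]
with $\min\emptyset=\infty$. The prices $t_1<\dots<t_J=\infty$ are the elements of
\begin{equation}\label{eq:prices}
\{\infty\}\cup\Big\{\frac{(1+1/m)^k}{2m\tau_j}:\ 0<\tau_j<\infty,\ k=0,1,\dots,m^3\Big\}.
\end{equation}

The forecasts are trained against two kinds of tests $\phi(x,\omega,\rho)\in[0,1]$:
\begin{itemize}
\item[(a)] a \emph{set test} $\mathbf 1\{\omega\in T\}$ for each $k\in\mathcal K$ and $T\in\mathcal T_k$;
\item[(b)] a \emph{price test} $1-r_{t_j}(v_{x,\rho}(\omega))$ for each $j\in[J]$.
\end{itemize}
There is one bettor for each test $\phi$ and each stake $\lambda\in\{\pm j/(2m):j\in[m]\}$. The initial capitals $W_0(\phi,\lambda)$ sum to one. Half is divided equally among the price tests. The other half is divided equally among the $k\in\mathcal K$, and then within $\mathcal T_k$. Each test divides its share equally among the stakes.

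Number the points of $\I_3$ as $i=1,\dots,m$. In round $i$, put $F_i=\sum_{\phi,\lambda}W_{i-1}(\phi,\lambda)\,\lambda\phi$. For each $x$, let $\rho_{i,x}$ be a forecast $\rho$ such that
\begin{equation}\label{eq:defensive}
\max_{\omega}F_i(x,\omega,\rho)-\sum_{\omega}\rho(\omega)F_i(x,\omega,\rho)<\frac1m.
\end{equation}
This is defensive forecasting \cite{defensive,kakade}, and Appendix~\ref{app:forecast} shows that a solution exists. The capitals are then updated by
\begin{equation}\label{eq:update}
\begin{split}
W_i(\phi,\lambda)&=W_{i-1}(\phi,\lambda)\big(1+\lambda\xi_i(\phi)\big),\\
\xi_i(\phi)&=\phi\big(X_i,\omega(X_i,Y_i),\rho_{i,X_i}\big)-\sum_\omega\rho_{i,X_i}(\omega)\,\phi(X_i,\omega,\rho_{i,X_i}).
\end{split}
\end{equation}

\subsection{The Final Score and the Threshold}

Averaging over the rounds gives the inclusion probabilities
\[
a_j(x,y)=\frac1m\sum_{i=1}^m r_{t_j}\big(v_{x,\rho_{i,x}}(\omega(x,y))\big),\qquad j\in[J].
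\]
Put $a_0=1$ and $a_{J+1}=0$, and define $a_u$ for $u\in[0,J+1]$ by linear interpolation. Then $a_u$ is continuous and nonincreasing in $u$. As in the randomized sets of \cite{romano}, each calibration or test point receives an independent variable $U\sim\mathrm{Unif}(0,1)$. Our score is
\begin{equation}\label{eq:score}
S(x,y,U)=\max\{u\in[0,J+1]:a_u(x,y)\ge U\}.
\end{equation}
Let $\widehat u_\alpha$ be the $\lfloor\alpha(m+1)\rfloor$-th smallest of the values $S(X_i,Y_i,U_i)$, $i\in\I_4$, or $0$ if this index is $0$. The prediction set is
\begin{equation}\label{eq:set}
\CAL(x)=\{y:S(x,y,U)\ge\widehat u_\alpha\}=\{y:a_{\widehat u_\alpha}(x,y)\ge U\}.
\end{equation}

\subsection{Data Splitting}

Algorithm~\ref{alg} shows the role of each block. The first three build the score, and the fourth performs ordinary split conformal calibration. Only the last step uses $\alpha$, and no step uses $\delta$.

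\begin{algorithm}[ht]
\caption{All-Level Conformal Prediction (ALCP)}\label{alg}
\begin{algorithmic}[1]
\State On $\I_1$, form $\G$ and the families $\mathcal T_k$ as in Section~\ref{sec:inner}.
\State On $\I_2$, form the prices \eqref{eq:prices}.
\State On $\I_3$, run \eqref{eq:defensive} and \eqref{eq:update}, and define the score \eqref{eq:score}.
\State On $\I_4$, compute $\widehat u_\alpha$ and return \eqref{eq:set}, for any desired $\alpha$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Overview of the Results}

\textbf{Validity:} A method is \emph{valid} at level $1-\alpha$ if $\PP(Y\in\widehat C(X))\ge1-\alpha$ whenever the sample and the test pair $(X,Y)$ are i.i.d. ALCP has this coverage under exchangeability alone.

\textbf{Efficiency:} For $(X,Y)\sim P$, write $\err(A)=P(A^c)$ and $\size(A)=\E|A(X)|\in[0,\infty]$. The oracle of \cite{luo}, with all weights allowed, has size
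\[
L^*(\beta)=\inf\{\size(h):h\text{ a rule},\ \err(h)\le\beta\}.
\]
We compete with a stronger oracle, which may choose at random between two rules $h_1,h_2$ with probabilities $\theta_1,\theta_2$:
\[
L(\beta)=\inf\big\{\theta_1\size(h_1)+\theta_2\size(h_2):\ \theta_1\err(h_1)+\theta_2\err(h_2)\le\beta\big\}\le L^*(\beta).
\]
Both quantities are $\infty$ for $\beta<0$. We ask how far $\beta$ must lie below $\alpha$ for a valid method to be no larger than the oracle.

Throughout, $\delta\in(0,1)$ and
\[
\ell=\log(n/\delta),\qquad b=\frac{d\log n+\log(1/\delta)}n\ge\frac\ell n.
\]
The function $\Delta$ of \eqref{eq:Delta}, with $\Delta(0)=b$, is nondecreasing and concave on $[0,1]$. The letter $C$ denotes an absolute constant that may change between occurrences, and $x\lesssim y$ means $x\le Cy$. We write $\mathcal D$ for the sample together with all random numbers drawn in training and calibration.

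\subsection{Results by Vapnik--Chervonenkis Theory}

Say that a probability vector $R$ on $\Omega$ \emph{passes the set tests} with constant $A$ if
\begin{equation}\label{eq:pass}
\big|\sqrt{R(T)}-\sqrt{P(T)}\big|\le A\sqrt{\frac{dk+\ell}{n}}\qquad\text{for all }k\in\mathcal K,\ T\in\mathcal T_k.
\end{equation}

\begin{lemma}\label{lem:vc}
\begin{itemize}
\item[(a)] The family $\G$ has at most $(m+1)^{2D}$ members. Every rule $h$ contains a set $g_h\in\G$ that agrees with $h$ on the points of $\I_1$.
\item[(b)] Let the points of $\I_1$ be i.i.d.\ from $P$, and fix a family $\mathcal H_0$ of at most $n$ rules. With probability at least $1-\delta$, the following two statements hold. First, $\err(g_h)\le\err(h)+Cb$ for all $h\in\mathcal H_0$. Second, every $R$ satisfying \eqref{eq:pass} has
\[
|R(g^c)-\err(g)|\le C_A\,\Delta(\err(g))\qquad\text{for all }g\in\G,
\]
where $C_A$ depends only on $A$.
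\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:vc}. Unlike Lemma~1 of \cite{luo}, this lemma involves no concentration of set sizes. The inclusion $g_h\subseteq h$ takes its place.

\subsection{Validity and Efficiency of ALCP}

\begin{theorem}\label{thm:main}
The sets $\CAL$ are nested in $\alpha$ and have the following properties.
\begin{itemize}
\item[(a)] If the sample and the test pair are exchangeable, then $\PP(Y\in\CAL(X))\ge1-\alpha$ for every $\alpha\in(0,1)$.
\item[(b)] If they are i.i.d., then with probability at least $1-\delta$, simultaneously for all $\alpha\in(0,1)$,
\begin{gather}
\E\big[|\CAL(X)|\ \big|\ \mathcal D\big]\le L\big(\alpha-C_0\Delta(\alpha)\big),\label{eq:main}\\
\big|\PP\big(Y\notin\CAL(X)\mid\mathcal D\big)-\alpha\big|\le C_0\big(\sqrt{\alpha\ell/n}+\ell/n\big).\label{eq:condcov}
\end{gather}
\end{itemize}
The constant $C_0$ is absolute. In particular, it does not depend on the label space, its measure, the scores or $P$.
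\end{theorem}

\begin{remark}
With $K$ labels, \eqref{eq:main} also gives a comparison at the \emph{same} level, with no continuity assumption:
\[
\E\big[|\CAL(X)|\ \big|\ \mathcal D\big]\le L^*(\alpha)+C_0K\Delta(\alpha)/\alpha.
\]
This is trivial if $\theta=C_0\Delta(\alpha)/\alpha$ exceeds one. Otherwise, mix any rule of miscoverage at most $\alpha$ with the full label set, giving the latter probability $\theta$.
\end{remark}

\subsection{Optimality of the Level Shift}

Put $\Lambda=d\log(e/\alpha)+\log(1/\delta)$. The next result applies to arbitrary randomized methods, which may be designed for one level and need not use weighted scores.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $d\ge2$, $0<\alpha\le1/8$ and $0<\delta\le1/n$, and put
\[
\varepsilon=c\min\big\{\alpha,\sqrt{\alpha\Lambda/n}\big\}.
\]
There are a finite label set and $d$ scores such that every method valid at level $1-\alpha$ satisfies, for some $P$,
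\[
\PP\Big(\E\big[|\widehat C(X)|\ \big|\ \mathcal D\big]>L^*(\alpha-\varepsilon)\Big)>\delta.
\]
This remains true if the oracle's weights are restricted to the probability simplex.
\end{theorem}

\subsection{Limits of Weight Selection}

The score of ALCP is not a weighted average, and it is randomized. Neither feature can be dropped.

\begin{prop}\label{prop:limits}
For each $K\ge2$ and each statement below, there is a task with $K$ labels and two scores on which the statement holds for all $n$.
\begin{itemize}
\item[(a)] Suppose a valid method returns a rule, possibly random, chosen without the test feature. Then there is a $P$ with $L^*(0)\le1$ under which, with probability at least $3/4$, its expected size given the sample is at least $(1-\alpha)(K-1)/(8n)$. In a regression version of the task, $L^*(0)\le1$ and its expected size is infinite.
\item[(b)] Let $\alpha\le1/3$ and $\delta<1/6$. Suppose the set returned by a valid method is a deterministic function of the sample and the test feature. Then for some $P$ its expected size given the sample exceeds $L^*(4\alpha/5)$ with probability greater than $\delta$.
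\end{itemize}
\end{prop}

Part (a) applies to VFCP. Hence no sharper analysis of VFCP can remove $K$ from \eqref{eq:old} or extend it to general regression.

\subsection{Conclusion of Theoretical Results}\label{sec:summary}

Since $\alpha\log(e/\alpha)\le1$, we have $\Delta(\alpha)\lesssim\eta$ whenever $\eta\le1$. Up to the constant in the shift, \eqref{eq:main} is therefore always at least as strong as \eqref{eq:old}.

Now take the parameters of Theorem~\ref{thm:lower} and assume $n\alpha\ge d\log^2d$. Then $\ell\le2\log(1/\delta)$. If $\Lambda\le n\alpha$, the inequality $\log x\le\sqrt x$ gives
\[
nb\le d\log d+d\log(n\alpha/d)+\Lambda\le3\sqrt{n\alpha\Lambda},
\]
so $\Delta(\alpha)\lesssim\sqrt{\alpha\Lambda/n}$. If $\Lambda>n\alpha$, the lower bound is $c\alpha$, and any shift above $\alpha$ is attained trivially. In this range, the smallest possible shift is thus of exact order
\[
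\min\Bigg\{\alpha,\ \sqrt{\frac{\alpha\big(d\log(e/\alpha)+\log(1/\delta)\big)}n}\Bigg\}.
\]
The order is the same for one level and finitely many labels as for nested sets at all levels on an arbitrary label space.

\section{Related Work}\label{sec:related}

The closest work is \cite{luo}, whose problem and oracle we adopt. It builds on the selection methods of \cite{yang}. Liang, Zhu and Barber \cite{liang} obtain validity after selection without further splitting, and prove asymptotic optimality under regularity conditions. Bai et al.\ \cite{bai} optimize over general classes, with a size error governed by the uniform concentration of sizes. Other ways to aggregate scores appear in \cite{ochoa,xu}. These methods are tuned to a given level.

Bounds with a level shift and no additive term are known when there are no features, because the volume of every candidate is then known \cite{scott,gao}. Gao et al.\ \cite{gao} advocate this form of guarantee and conformalize a nested system built around one target level. Their result with features assumes an accurate estimate of the conditional distribution function. Theorem~\ref{thm:main} has a different benchmark and needs no such estimate.

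Several of our tools come from other work. Optimality of density level sets is classical; see \cite{sadinle}. The passage from nested sets to a score follows \cite{gupta}. The idea of comparing two decisions under a forecast and transferring the comparison through tests is due to Gopalan et al.\ \cite{lossoi}. Noarov et al.\ \cite{noarov} use unbiased forecasts to obtain valid prediction sets for finitely many labels. Okoroafor, Kleinberg and Kim \cite{okk} show that threshold tests of calibration suffice for binary omniprediction at nearly the rate $\sqrt{d/n}$. Deterministic and multiclass versions are studied in \cite{gibbs,noarovroth,hu}. These omniprediction bounds are additive and concern bounded losses, so applying them to the normalized size $|C|/K$ retains a factor $K$.

Braverman et al.\ \cite{braverman} showed that halfspaces have small families of one-sided approximations. Our codes are a version, for cones, of the vertical decomposition of a hyperplane arrangement, whose cells are determined by at most twice the dimension many hyperplanes \cite{ezra}. The chaining in Lemma~\ref{lem:vc} is in the spirit of \cite{lls}. To our knowledge, the guarantee \eqref{eq:main} and its matching lower bound are new.

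\section{Conclusion and Discussion}\label{sec:conclusion}

One conformity score can match the best weighted average at every level, on any label space. The whole cost of learning is a shift in the oracle's level, and we have determined its order in the range of Section~\ref{sec:summary}. Two questions remain.
\begin{enumerate}
\item \textbf{Computation:} ALCP uses $n^{O(d)}$ tests and a fixed point for each forecast. We have not optimized the constants or run experiments, and a practical version would be useful.
\item \textbf{The Remaining Range:} We do not know whether the term $d\log n/n$ in \eqref{eq:Delta} is needed when $n\alpha<d\log^2d$, or whether $\log(n/\delta)$ can be replaced by $\log(1/\delta)$ for large $\delta$.
\end{enumerate}

\appendix

\section{Forecast Implementation}\label{app:forecast}

Fix $i$ and $x$. Every test is continuous in $\rho$. This includes the price $\infty$, whose test equals $\mathbf 1\{\mu_x(\omega)>0\}$. Hence the map sending $\rho$ to the Euclidean projection of $\rho+F_i(x,\cdot,\rho)$ onto the simplex is continuous, and by Brouwer's theorem it has a fixed point $\rho$. The characterization of projections gives $\langle F_i(x,\cdot,\rho),\rho'-\rho\rangle\le0$ for every $\rho'$ in the simplex. Taking $\rho'$ to be a vertex shows that the left side of \eqref{eq:defensive} is at most $0$.

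By continuity, \eqref{eq:defensive} also holds at some rational point of the simplex. We let $\rho_{i,x}$ be the first such point in a fixed enumeration. It is then a measurable function of $x$ and of the data preceding round $i$.

\section{Proof of Lemma~\ref{lem:vc}}\label{app:vc}

\subsection{Inner Approximation}

There are $(m+1)^{2D}$ codes. Write $h=\{\langle\vartheta,\zeta\rangle\ge0\}$ with $\vartheta=(\bw,-q)$, and let $I$ index the points of $\I_1$ that lie in $h$. We choose a code so that, for each $k$ and each $i\in I$, the vector $z^{i,k}=\Pi_k(\zeta(X_i,Y_i))$ has its first $k$ coordinates equal to zero and satisfies $\langle\vartheta,z^{i,k}\rangle\ge0$. This holds for $k=0$.

Suppose it holds for $k-1$. For each sign $\sigma$, let $\iota_k^\sigma$ minimize $\langle\vartheta,z^{i,k-1}\rangle/|z^{i,k-1}_k|$ over the $i\in I$ with $\sigma z_k^{i,k-1}>0$, and put $\iota_k^\sigma=*$ if there are none. Then $\langle\vartheta,\gamma_k^\sigma\rangle\ge0$. For each such $i$,
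\[
z^{i,k}=z^{i,k-1}-|z_k^{i,k-1}|\,\gamma_k^\sigma.
\]
Its first $k$ coordinates vanish, and $\langle\vartheta,z^{i,k}\rangle\ge0$ by minimality. Vectors with $z_k^{i,k-1}=0$ are unchanged. This completes the induction.

All generators have nonnegative inner product with $\vartheta$, so $g_\iota\subseteq h$. For $i\in I$ we have $z^{i,D}=0$, so $\zeta(X_i,Y_i)$ is a nonnegative combination of the generators. Thus $g_h=g_\iota$ agrees with $h$ on $\I_1$, which proves (a).

\subsection{Chaining}

We first show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:dist}
P(g\triangle g')\le4\widehat P_1(g\triangle g')+Cb\qquad\text{for all }g,g'\in\G\cup\mathcal H_0.
\end{equation}
If $m<8D$, then $b$ is bounded below by a constant and \eqref{eq:dist} is trivial. Otherwise, fix two objects, each a code or a member of $\mathcal H_0$, and condition on the at most $4D$ points they name. Then $p=P(g\triangle g')$ is fixed, and at least $m/2$ independent points remain. By the Chernoff bound, $\widehat P_1(g\triangle g')<p/4$ has probability at most $e^{-mp/16}$. A union bound over the at most $((m+1)^{2D}+n)^2$ pairs gives \eqref{eq:dist}. Applying it to $h$ and $g_h$ proves the first statement of (b).

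Rules have VC dimension at most $D$. Haussler's theorem \cite{haussler} says that such a class has at most $e(D+1)(2e/\epsilon)^D$ members at pairwise distance at least $\epsilon$ under any probability measure. Members of $\G$ agree with rules on $\I_1$, so $\log\#\G_k\lesssim dk$ for $k<k_*$. Part (a) gives the same bound for $k=k_*$. Hence
\begin{equation}\label{eq:count}
\log\#\mathcal T_k\lesssim dk\qquad(k\in\mathcal K).
\end{equation}

Let $R$ satisfy \eqref{eq:pass}; constants in the rest of this proof may depend on $A$. For $T\in\mathcal T_k$,
\begin{equation}\label{eq:linear}
|R(T)-P(T)|\lesssim\sqrt{P(T)\,\frac{dk+\ell}n}+\frac{dk+\ell}n.
\end{equation}
Fix $g\in\G$ and put $\beta=\err(g)$. By maximality, there are $g^{(k)}\in\G_k$ with $\widehat P_1(g\triangle g^{(k)})\le2^{-k}$, and we take $g^{(k_*)}=g$. Let $k_0$ be the smallest element of $\mathcal K$ that is at least $\max\{\log_2(1/\beta),\ell/d\}$, or $k_*$ if there is none. Then
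\[
dk_0+\ell\lesssim\min\{d\log(e/\beta)+\ell,\ nb\}.
\]
Either $k_0=k_*$ or $2^{-k_0}\le\beta$, so \eqref{eq:dist} gives $\err(g^{(k_0)})\lesssim\beta+b$. By \eqref{eq:linear}, $R$ and $P$ differ by at most $C\Delta(\beta)$ on the complement of $g^{(k_0)}$. If $k_0=k_*$, we are done.

Otherwise, consider $k\in\mathcal K$ with $k>k_0$, so that $\ell\le dk$. The sets $g^{(k)}\setminus g^{(k/2)}$ and $g^{(k/2)}\setminus g^{(k)}$ belong to $\mathcal T_k$, and by \eqref{eq:dist} their $P$-measure is at most $C(2^{-k/2}+b)$. Passing from $g^{(k/2)}$ to $g^{(k)}$ therefore changes $R-P$ by at most
\[
C\Big(\sqrt{2^{-k/2}\,dk/n}+\sqrt{b\,dk/n}+dk/n\Big).
\]
Sum over $k=2k_0,4k_0,\dots,k_*$. The first terms sum to at most $C\sqrt{2^{-k_0}dk_0/n}\lesssim\Delta(\beta)$. The other two form geometric series, and their sums are at most $Cb$ because $dk_*/n\lesssim b$. This proves (b). \qed

\section{Preliminary Lemmas for the Theorems}

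In this section the data are i.i.d.\ from $P$. Holding the first three blocks fixed and integrating over a fresh pair $(X,Y)$, define
\[
e_u=\E[1-a_u(X,Y)],\qquad \nu_u=\E\int a_u(X,y)\,dy,\qquad \bar\rho=\frac1m\sum_{i=1}^m\E\,\rho_{i,X},
\]
where $dy$ is the measure on $\mathcal Y$. Given $\mathcal D$, the miscoverage of $\CAL$ is $e_{\widehat u_\alpha}$ and its expected size is $\nu_{\widehat u_\alpha}$. The function $e_u$ is continuous and nondecreasing from $0$ to $1$, and $\nu_u$ is nonincreasing. The miscoverage according to the forecasts is
\[
f_j=\frac1m\sum_{i=1}^m\E\sum_\omega\rho_{i,X}(\omega)\big(1-r_{t_j}(v_{X,\rho_{i,X}}(\omega))\big),\qquad j\in[J].
\]
We extend it to $f_u$, $u\in[1,J]$, by linear interpolation.

\subsection{Bounds for Coverage Probability}

We use Bernstein's inequality in the following form. If $\widehat p$ is the frequency of an event of probability $p$ in $m$ independent trials, then with probability at least $1-\delta'$,
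\begin{equation}\label{eq:bernstein}
|\sqrt{\widehat p}-\sqrt p|\lesssim\sqrt{\log(2/\delta')/m}.
\end{equation}

\begin{lemma}\label{lem:cal}
With probability at least $1-\delta$, we have $|e_{\widehat u_\alpha}-\alpha|\lesssim\sqrt{\alpha\ell/n}+\ell/n$ for all $\alpha\in(0,1)$.
\end{lemma}

\begin{proof}
Given the first three blocks, the calibration scores $S_i$ are i.i.d.\ with the continuous distribution function $u\mapsto e_u$. The values $e_{S_i}$ are therefore i.i.d.\ uniform. Let $G$ be their empirical distribution function. Applying \eqref{eq:bernstein} at the multiples of $1/m$ and using monotonicity gives $\sup_{z\in[0,1]}|\sqrt{G(z)}-\sqrt z|\lesssim\sqrt{\ell/n}$ with probability at least $1-\delta$. Almost surely $G(e_{\widehat u_\alpha})=\lfloor\alpha(m+1)\rfloor/m$, which is within $1/m$ of $\alpha$. Thus $|\sqrt{e_{\widehat u_\alpha}}-\sqrt\alpha|\lesssim\sqrt{\ell/n}$, and the claim follows.
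\end{proof}

\begin{lemma}\label{lem:forecast}
With probability at least $1-\delta$, the vector $\bar\rho$ passes the set tests with an absolute constant, and $e_u\le f_u+C\Delta(e_u)$ for all $u\in[1,J]$.
\end{lemma}

\begin{proof}
Condition on $\I_1$ and $\I_2$. By \eqref{eq:defensive}, the total capital grows by at most $1/m$ in each round. All capitals are positive, so $W_m(\phi,\lambda)\le2$ for every bettor.

Fix $(\phi,\lambda)$, and let $\E_{i-1}$ denote expectation given the earlier rounds. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, the process
\[
N_i=\frac{W_0}{W_i}\exp\Big(\sum_{i'\le i}\big(\lambda\E_{i'-1}\xi_{i'}-2\lambda^2\E_{i'-1}\xi_{i'}^2\big)\Big)
\]
is a supermartingale with $N_0=1$. By Markov's inequality, $N_m\le1/(\delta W_0)$ except with probability $\delta W_0$. These probabilities sum to $\delta$ over all bettors.

Let $p$ and $f$ be the averages over $i$ of the $\E_{i-1}$-expectations of the first and second terms of $\xi_i$ in \eqref{eq:update}. Both terms lie in $[0,1]$, so $\xi_i^2$ is at most their sum. Hence, with probability at least $1-\delta$, for all bettors,
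\begin{equation}\label{eq:bet}
\lambda(p-f)-2\lambda^2(p+f)\le\chi,\qquad\text{where }\chi=\frac1m\log\frac2{\delta W_0^2}.
\end{equation}
Note that $p$, $f$ and $\chi$ do not depend on $\lambda$.

Suppose $p\ne f$ and put $z=|p-f|/(4(p+f))\le1/4$. If $z<1/(2m)$, then $(p-f)^2/(p+f)\le2/m$. Otherwise there is a stake with the sign of $p-f$ and $z/2\le|\lambda|\le z$, and \eqref{eq:bet} gives $(p-f)^2/(p+f)\le16\chi$. In all cases,
\[
(\sqrt p-\sqrt f)^2\le16\chi+2/m.
\]
For the set test of $T\in\mathcal T_k$, we have $(p,f)=(P(T),\bar\rho(T))$, and $\chi\lesssim(dk+\ell)/n$ by \eqref{eq:count}. This proves the first claim.

For the $j$th price test, $(p,f)=(e_j,f_j)$, and $\chi\lesssim\ell/n$ because $J\le(m+1)(m^3+1)+1$. Thus $e_j-f_j\lesssim\sqrt{e_j\ell/n}+\ell/n\le\Delta(e_j)$. Concavity of $\Delta$ extends this to all $u\in[1,J]$.
\end{proof}

\subsection{Bounds for Prediction Set Size}

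The next lemma is deterministic. Part (c) is the Neyman--Pearson comparison for soft thresholds.

\begin{lemma}\label{lem:size}
Fix $x$, a forecast $\rho$ and $g\in\G$. Write $v=v_{x,\rho}$ and $\mu=\mu_x$, and let sums run over $\Omega$.
\begin{itemize}
\item[(a)] For $t\in(0,\infty]$, we have $\sum r_t(v)\mu\le1/t$.
\item[(b)] If $|g(x)|\le\tau<\infty$ and $t=1/(2m\tau)\in(0,\infty]$, then $\sum(1-r_t(v))\rho\le\rho(g^c)+1/m$.
\item[(c)] Let $t,\kappa\in(0,\infty)$, and let $\psi:\Omega\to[0,1]$ equal $0$ where $v\le t$ and $1$ where $v\ge(1+\kappa)t$. Then
\[
t\sum\psi\mu+\sum(1-\psi)\rho\le t|g(x)|+\rho(g^c)+\kappa.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Wherever $r_t(v)>0$, we have $\mu\le\rho/t$.

(b) If $\tau>0$, a pattern with $r_t(v)<1$ has $\rho\le2t\mu$. Such patterns inside $g$ carry forecast mass at most $2t\tau=1/m$. If $\tau=0$, every pattern inside $g$ has $\mu=0$, and hence $r_\infty(v)=1$.

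(c) At each pattern, $t\psi\mu+(1-\psi)\rho$ equals $\min\{t\mu,\rho\}$ unless $t\mu<\rho<(1+\kappa)t\mu$. In that case it is at most $\rho\le\min\{t\mu,\rho\}+\kappa\rho$. Bound the minimum by $t\mu$ inside $g$ and by $\rho$ outside $g$, and sum.
\end{proof}

\section{Proof of the Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}

The sets are nested because $\widehat u_\alpha$ is nondecreasing in $\alpha$. Given the first three blocks, the $m$ calibration scores and the test score are exchangeable. The test score is therefore strictly below $\widehat u_\alpha$ with probability at most $\lfloor\alpha(m+1)\rfloor/(m+1)\le\alpha$. This proves (a).

We prove (b) with failure probability $6\delta$. Replacing $\delta$ by $\delta/6$ changes only the constant. No constant $C$ below depends on $C_0$, which is chosen large at the end.

\paragraph{The good event.}
Fix $\epsilon>0$. For each $j\in\{0,\dots,m\}$ with $L(j/m)<\infty$, fix a mixture of two rules with miscoverage at most $j/m$ and size at most $L(j/m)+\epsilon$. Let $\mathcal H_0$ collect these rules, of which there are at most $2(m+1)\le n$. Each of the following events has probability at least $1-\delta$.
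\begin{enumerate}
\item[(E1)] The conclusion of Lemma~\ref{lem:vc}(b) holds for $\mathcal H_0$.
\item[(E2)] $\widehat P_2$ passes the set tests with an absolute constant.
\item[(E3)] $P(|g(X)|>\tau(g))\le Cb$ for all $g\in\G$.
\item[(E4)] $\sum_{i\in\I_2}|h(X_i)|\le mn\size(h)/\delta$ for all $h\in\mathcal H_0$.
\item[(E5)] The conclusion of Lemma~\ref{lem:cal} holds.
\item[(E6)] The conclusion of Lemma~\ref{lem:forecast} holds.
\end{enumerate}
For (E2), condition on $\I_1$ and use \eqref{eq:count}, \eqref{eq:bernstein} and a union bound. For (E3), the mass above the maximum of $m$ independent draws exceeds $z$ with probability at most $(1-z)^m$, and $\log(\#\G/\delta)\lesssim mb$. Event (E4) follows from Markov's inequality.

Assume that all six events occur. Then (E5) gives \eqref{eq:condcov}. By (E1), (E2) and (E6),
\begin{equation}\label{eq:both}
|\widehat P_2(g^c)-\err(g)|+|\bar\rho(g^c)-\err(g)|\le C\Delta(\err(g))\qquad(g\in\G).
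\end{equation}

Fix $\alpha$, write $\Delta_\alpha=\Delta(\alpha)$, and put $\beta=\alpha-C_0\Delta_\alpha$. We may assume $L(\beta)<\infty$, and in particular $\beta\ge0$. Then $b\le1/C_0$, so for large $C_0$ we have $m\ge5$ and $\delta\ge e^{-m}$. We will twice use the following implication, valid for $z\in[0,1]$ when $C_0>2C$:
\begin{equation}\label{eq:invert}
z\le\beta+C\Delta_\alpha+C\Delta(z)\quad\Longrightarrow\quad z\le\beta+2C\Delta_\alpha<\alpha.
\end{equation}
Indeed, $\Delta(z)/z$ is nonincreasing by concavity. If $z\ge\alpha$, dividing the hypothesis by $z$ gives $1\le(\beta+2C\Delta_\alpha)/\alpha<1$. Hence $z<\alpha$ and $\Delta(z)\le\Delta_\alpha$.

\paragraph{The competitor.}
Take the mixture $(\theta_1,h_1;\theta_2,h_2)$ fixed for the level $\lceil m\beta\rceil/m$. Its miscoverage is at most $\beta+1/m$, and its size $V$ is at most $L(\beta)+\epsilon$. Put $g_k=g_{h_k}$ for $k=1,2$. By (E1), $\sum_k\theta_k\err(g_k)\le\beta+Cb\le\alpha$. The inclusions $g_k\subseteq h_k$, the bound \eqref{eq:both} and concavity of $\Delta$ give
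\begin{equation}\label{eq:competitor}
\sum_k\theta_k\size(g_k)\le V,\qquad \sum_k\theta_k\bar\rho(g_k^c)\le\beta+C\Delta_\alpha.
\end{equation}
By (E5), $e_{\widehat u_\alpha}\ge\alpha-C_1\Delta_\alpha$ for an absolute constant $C_1$. If $C_0>C_1$, continuity gives $u\le\widehat u_\alpha$ with $e_u=\alpha-C_1\Delta_\alpha$. Since $\nu_{\widehat u_\alpha}\le\nu_u$, we aim to prove $\nu_u\le V$.

\paragraph{Locating the price.}
One rule $h\in\{h_1,h_2\}$ has $\size(h)\le mV$ and $\err(h)\le\beta+3/m$. If both weights are at least $1/m$, take the rule with smaller miscoverage. Otherwise take the rule whose weight exceeds $1-1/m$.

By (E1) and \eqref{eq:both}, the integer $j^*=m\widehat P_2(g_h^c)$ satisfies $j^*/m\le\beta+C\Delta_\alpha$. Put $\tau=\tau_{j^*}$. Since $g_h\subseteq h$, event (E4) gives
\begin{equation}\label{eq:tau}
\tau\le\tau(g_h)\le4m^3V/\delta<\infty.
\end{equation}
Let $g^\circ$ attain the minimum defining $\tau_{j^*}$. Then $\widehat P_2((g^\circ)^c)\le\beta+C\Delta_\alpha$. By \eqref{eq:both} and \eqref{eq:invert}, $\err(g^\circ)\le\beta+C\Delta_\alpha<\alpha$. A second use of \eqref{eq:both} gives $\bar\rho((g^\circ)^c)\le\beta+C\Delta_\alpha$.

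Let $j_0$ be the index of the price $1/(2m\tau)$, so that $j_0=J$ if $\tau=0$. Apply Lemma~\ref{lem:size}(b) at the $x$ with $|g^\circ(x)|\le\tau$, and bound the probability of the other $x$ by (E3). This gives
\[
f_{j_0}\le\bar\rho((g^\circ)^c)+1/m+Cb\le\beta+C\Delta_\alpha.
\]
By (E6) and \eqref{eq:invert}, $e_{j_0}\le\beta+C\Delta_\alpha$, which is less than $e_u$ for large $C_0$. Therefore $u>j_0$.

If $\tau=0$, Lemma~\ref{lem:size}(a) gives $\nu_u\le\nu_J=0\le V$. Suppose now that $\tau>0$, so $V>0$ by \eqref{eq:tau}. Let $j_1$ be the index of the price $(1+1/m)^{m^3}/(2m\tau)$. Since $m\ge5$ and $\delta\ge e^{-m}$,
\[
t_{j_1}\ge\frac{2^{m^2}e^{-m}}{8m^4V}\ge\frac1V.
\]
If $u\ge j_1$, Lemma~\ref{lem:size}(a) gives $\nu_u\le1/t_{j_1}\le V$.

\paragraph{The comparison of sizes.}
In the remaining case, $u\in[j,j+1]$ for some $j$ with $j_0\le j<j_1$. By \eqref{eq:prices}, $t_{j+1}\le(1+1/m)t_j$. Any convex combination of $r_{t_j}(v)$ and $r_{t_{j+1}}(v)$ therefore satisfies the hypothesis of Lemma~\ref{lem:size}(c) with $t=t_j$ and $\kappa=3/m$. Apply that lemma to the combination defining $a_u$, and average over the rounds, over $X$, and over $g_1,g_2$. With \eqref{eq:competitor}, this gives
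\[
t_j\nu_u+f_u\le t_jV+\beta+C\Delta_\alpha.
\]
By (E6), $f_u\ge e_u-C\Delta_\alpha\ge\alpha-C\Delta_\alpha$. Hence
\[
t_j(\nu_u-V)\le\beta-\alpha+C\Delta_\alpha=(C-C_0)\Delta_\alpha\le0
\]
for large $C_0$.

We have shown that, with probability at least $1-6\delta$, both \eqref{eq:condcov} and $\nu_{\widehat u_\alpha}\le L(\alpha-C_0\Delta(\alpha))+\epsilon$ hold for all $\alpha$. Neither the algorithm nor $C_0$ depends on $\epsilon$, so the events on which these inequalities hold decrease as $\epsilon\downarrow0$. Their intersection also has probability at least $1-6\delta$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $c=1/200$. Then $c\alpha/\sqrt n\le\varepsilon\le\alpha/9$ and $n\varepsilon^2/\alpha\le c^2\Lambda$.

\paragraph{The task.}
Let $\mathcal X$ be a single point, $B=\lfloor d/2\rfloor$ and $M=\lfloor1/(4\alpha)\rfloor\ge2$. The $K=BM+1$ labels are $0$ and the pairs $(j,k)\in[B]\times[M]$. All scores of label $0$ equal $3$. Label $(j,k)$ has scores $k$ and $1/k$ in coordinates $2j-1$ and $2j$, and zeros elsewhere.

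For $\sigma\in[M]^B$, take the weights $w_{2j-1}=1/\sigma_j$ and $w_{2j}=\sigma_j$, with any remaining weight zero. The weighted score of $(j,k)$ is $k/\sigma_j+\sigma_j/k$, which equals $2$ if $k=\sigma_j$ and is larger otherwise. A threshold slightly above $2$ thus excludes exactly the labels $(j,\sigma_j)$. Rescaling puts the weights in the simplex.

Let $P_0$ give mass $(\alpha+7\varepsilon)/B$ to each pair and the remaining mass, at least $1/2$, to label $0$. Obtain $P_\sigma$ by moving mass $8\varepsilon/B$ from each $(j,\sigma_j)$ to label $0$. Under $P_\sigma$, the rule above has miscoverage $\alpha-\varepsilon$, so $L^*(\alpha-\varepsilon)\le K-B$. Direct computation gives
\begin{equation}\label{eq:chi}
\mathrm{KL}(P_\sigma\|P_0)\le\chi^2(P_\sigma\|P_0)\le\frac{64\varepsilon^2}\alpha+128\varepsilon^2\le\frac{80\varepsilon^2}\alpha,
\qquad \chi^2(P_0\|P_\sigma)\le\frac{88\varepsilon^2}\alpha.
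\end{equation}

For a valid method, let $r(y)=\PP(y\notin\widehat C\mid\mathcal D)$. Its conditional size is $K-\sum_yr(y)$. Let $\mathcal E=\{\sum_yr(y)\ge B\}$, and write $\PP_\sigma,\PP_0$ for the laws of $\mathcal D$. If the conclusion fails, then $\PP_\sigma(\mathcal E^c)\le\delta$ for every $\sigma$. We derive a contradiction.

\paragraph{The dimension term.}
Put $r'=Br/\sum_yr(y)$ on $\mathcal E$, and $r'=0$ elsewhere. Then $0\le r'\le r$ and $\sum_yr'(y)=B\mathbf 1_{\mathcal E}$. Let $\sigma$ be uniform, draw the sample from $P_\sigma$, and put $Z=B^{-1}\sum_jr'(j,\sigma_j)$. The conditional miscoverage is at least $(\alpha+7\varepsilon)\mathbf 1_{\mathcal E}-8\varepsilon Z$. Validity therefore gives $8\varepsilon\E Z\ge7\varepsilon-2\alpha\delta$. For large $n_0$ we have $2\alpha\delta\le\varepsilon$, so $\E Z\ge3/4$.

Suppose instead that the sample is drawn from $P_0$, independently of $\sigma$. Since $(M+1)^z\le1+Mz$ on $[0,1]$, the inequality of arithmetic and geometric means gives
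\[
\E_0\big[(M+1)^{BZ}\mid\mathcal D\big]\le\prod_{j=1}^B\Big(1+\sum_kr'(j,k)\Big)\le2^B.
\]
Apply the inequality $\E H\le\mathrm{KL}+\log\E_0e^H$ to these two joint laws of $(\sigma,\mathcal D)$, with $H=BZ\log(M+1)$. By \eqref{eq:chi},
\[
\tfrac34B\log(M+1)\le80n\varepsilon^2/\alpha+B\log2.
\]
Since $\log2\le0.65\log(M+1)$, it follows that $B\log(M+1)\le800c^2\Lambda$. Moreover, $d\le3B$ and $\log(e/\alpha)\le4\log(M+1)$. Thus $d\log(e/\alpha)\le9600c^2\Lambda\le\Lambda/2$, and so
\begin{equation}\label{eq:Lambda}
\Lambda\le2\log(1/\delta).
\end{equation}

\paragraph{The confidence term.}
Under $P_0$, the conditional miscoverage on $\mathcal E$ is at least $\alpha+7\varepsilon$. Validity gives
\[
\PP_0(\mathcal E^c)\ge\frac{7\varepsilon}{\alpha+7\varepsilon}\ge\frac{3c}{\sqrt n}.
\]
Fix $\sigma$ and write $dP_0/dP_\sigma=1+z$. Then $|z|\le1$ and $\E_\sigma z=0$, so \eqref{eq:chi} gives $\E_\sigma(1+z)^4\le1+11\E_\sigma z^2\le1+968\varepsilon^2/\alpha$. By H\"older's inequality and \eqref{eq:Lambda},
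\[
\PP_0(\mathcal E^c)\le\delta^{3/4}\exp(242n\varepsilon^2/\alpha)\le\delta^{3/4-484c^2}\le n^{-2/3}.
\]
The last two displays contradict each other for $n\ge n_0$, if $n_0$ is large enough. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

In both parts, $\mathcal X=\{0,1,2\}$ and $Y=1$ almost surely.

(a) Let $s(x,1)=(0,0)$. For $y\ne1$, let $s(0,y)=(-1,-1)$, $s(1,y)=(1,-1)$ and $s(2,y)=(-1,1)$. For $j=1,2$, let $P_j$ give $X=j$ probability $1/(4n)$ and $X=0$ the rest. With $q=0$, the weights $(0,1)$ under $P_1$ and $(1,0)$ under $P_2$ have miscoverage $0$ and size $1$.

Consider the sample in which every feature is $0$. Validity under the law with $X=0$ forces the returned threshold to satisfy $q\le0$ with probability at least $1-\alpha$. Any rule with $q\le0$ includes all labels at $x=1$ or at $x=2$, according to the sign of $w_1-w_2$. So for some $j$, all labels are included at $x=j$ with probability at least $(1-\alpha)/2$. Under $P_j$, this sample occurs with probability at least $3/4$, and the expected size given it is at least $(1-\alpha)(K-1)/(8n)$.

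For regression, replace label $1$ by $[0,1]$, with $Y$ uniform on it, and the other labels by $\mathbb R\setminus[0,1]$. The same argument shows that, under some $P_j$, the set is all of $\mathbb R$ with positive probability.

(b) Let $s(0,1)=(1,1)$, $s(1,1)=(1,0)$ and $s(2,1)=(0,1)$, and give every other label the scores $(-1,-1)$. For $0<\gamma\le\alpha/20$, let $P_\pm$ give the features $1$ and $2$ the probabilities $3\alpha/4\pm\gamma$ and $3\alpha/4\mp\gamma$. A rule can predict $\emptyset$ at the more likely of these two features and $\{1\}$ elsewhere. Hence $L^*(4\alpha/5)\le1-3\alpha/4-\gamma$ under both laws.

Let $T$ be the set of features at which the method omits label $1$. Its size under $P_\pm$ is at least $1-P_\pm(T)$. If the claim fails, the event $\mathcal E_\pm=\{P_\pm(T)\ge3\alpha/4+\gamma\}$ has probability at least $1-\delta$ under $P_\pm$. The two laws of the sample are within $2n\gamma$ in total variation, so $\mathcal E_+\cap\mathcal E_-$ has probability at least $1-2\delta-2n\gamma$ under $P_+$. On this event, $T$ contains $0$ or both $1$ and $2$, so $P_+(T)\ge3\alpha/2$. The miscoverage is then at least $\frac32\alpha(1-2\delta-2n\gamma)$. For small $\gamma$ this exceeds $\alpha$, contradicting validity. \qed

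\end{document}
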